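\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\x}{\bs{x}}
\newcommand{\om}{\bs{\omega}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Note On Biased ReLU Regression Under L2 Loss: Tight Quasi-Polynomial Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study agnostic regression with a single ReLU of arbitrary bias under L2 loss and $d$-dimensional Gaussian features. Known algorithms need time $d^{\mathrm{poly}(1/\epsilon)}$ to come within $\epsilon$ of the best neuron. We show that, for nonnegative targets, time $d^{O(\log(1/\epsilon))}$ suffices, by fitting a square root model with a convex program. We also show that every statistical query algorithm has complexity $d^{\Omega(\log(1/\epsilon))}$, whatever predictor it returns.
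\end{abstract}

\section{Introduction}

Regression with a single neuron is among the most basic nonlinear learning problems. The estimate is an affine function of the features passed through an activation, most often the rectified linear unit (ReLU). In the agnostic setting, no relation between the features and the target is assumed. The goal is a predictor whose square (L2) loss is at most $\opt+\epsilon$, where $\opt$ is the loss of the best neuron. The objective is nonconvex, and single neuron objectives can have exponentially many local minima \cite{ahw}.

Since a ReLU is nonnegative, the problem was first studied with targets in $[0,1]$ \cite{gkkt,gkk}. For such targets and Gaussian features, Goel, Karmalkar and Klivans showed that finding the best unbiased ReLU is as hard as learning sparse parities with noise \cite{gkk}. Their reduction needs the predictor itself to be an unbiased ReLU, because a constant does better on their instances. They left the biased case open.

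Efficient algorithms have since been found for weaker goals. A loss of $O(\opt)+\epsilon$ is achievable without a bias \cite{dgkks}, with a moderate bias \cite{atv} and with an arbitrary bias \cite{gv}. Approximation schemes bring the factor close to one \cite{dgkks,ptas}. For the factor one itself, the best running time that we know of is $d^{\mathrm{poly}(1/\epsilon)}$ \cite{dgkks,dkktz21}, even for targets in $[0,1]$.

Diakonikolas, Kane and Zarifis raised the possibility of a $d^{\mathrm{polylog}(1/\epsilon)}$ algorithm and ruled it out in the statistical query model \cite{dkz}; see also \cite{ggk,dkpz,dkr}. These lower bounds hold for every predictor, but their targets take both signs. For targets in the range of the neuron, they leave open everything between polynomial time and $d^{\mathrm{poly}(1/\epsilon)}$.

Our starting point is an observation of Gokcesu and Gokcesu \cite{source}. Their transform equals $Y\sqrt{\alpha z+1}-Y$ for $z\geq0$, and it keeps the L2 loss convex. Up to the shift by $Y$, it is a concave function with an affine square. The quadratic part of the loss is therefore harmless, and a lower bound on the target gives the remaining part the right curvature. We apply this transform to the second moment of the input of a neuron. The resulting model is concave in its parameters, and we arrange that its mean square never exceeds that of the neuron.

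Several other ingredients are borrowed. The square root expression is Scarf's two-moment bound \cite{scarf}, whose higher moment versions appear in \cite{bp}. A related lifting is used in phase retrieval \cite{phasecut}, and our parameter set is the usual moment relaxation \cite{lasserre}. One-sided polynomials were used for reliable learning in \cite{kt}, and band-limited majorants are classical \cite{vaaler}. The search over influential directions comes from \cite{dkktz21}. The lower bound uses moment matching along a hidden direction \cite{dks,dkz}. Exponents that are logarithmic in a tail probability also arise for halfspaces with Massart noise \cite{massart} and in reliable learning \cite{drz}.

We show that, for nonnegative targets, the statistical query complexity of biased ReLU regression is $d^{\Theta(\log(1/\epsilon))}$, and that the upper bound is also a running time. More precisely, the exponent is quadratic in the normalized threshold of the neuron. After some preliminaries, we construct a convex model that competes with all neurons near a given direction. We then find such a direction, assemble the algorithm and prove the matching lower bound.

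\section{Preliminaries}

The features are $\x\sim\mathcal{N}(0,I_d)$ with $d\geq2$, and the target is $y\in\R$. The loss of a predictor $f$ is
\begin{align}
L(f)=\E(f(\x)-y)^2.
\end{align}
Let $\sigma(z)=\max(z,0)$. A neuron is a function $\sigma(\bs{w}^T\x+b)$, and $\opt$ is the infimum of $L$ over all $\bs{w}\in\R^d$ and $b\in\R$. The learner may return any predictor. We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2$ norm of a random variable. The letter $C$ denotes absolute constants, and $0<\epsilon\leq1/2$.

\begin{assumption}\label{ass:y}
We have $\E[y|\x]\geq0$ almost surely, and $\E y^4\leq1$.
\end{assumption}

This covers all targets in $[0,1]$. After scaling, it also covers nonnegative signals with centered noise and a finite fourth moment. Its first consequence is that overestimating a nonnegative function costs only the increase in mean square.

\begin{proposition}\label{prop:major}
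If $h\geq f\geq0$ are square integrable, then both $L(h)-L(f)$ and $\|h-f\|^2$ are at most $\|h\|^2-\|f\|^2$.
\begin{proof}
The two quantities fall short of $\|h\|^2-\|f\|^2$ by $2\E[y(h-f)]$ and $2\E[f(h-f)]$, which are nonnegative.
\end{proof}
\end{proposition}

Let $\xi$ be a standard Gaussian with density $\phi$ and tail $Q(s)=\Pr(\xi>s)$. For a threshold $\theta\geq0$, we always write $K=1+\theta$ and $\sigma_\theta(z)=\sigma(z-\theta)$. We have
\begin{align}
&Q(\theta-s)\leq e^{Ks}Q(\theta),\qquad s\geq0,\label{eq:ratio}\\
&e^{-K^2}\leq Q(\theta)\leq e^{-K^2/4},\label{eq:tail}\\
&\|\sigma_\theta\|^2\geq\phi(\theta)/(14K^3)\geq e^{-CK^2}.\label{eq:norm}
\end{align}
Here \eqref{eq:ratio} holds because the hazard rate $\phi/Q$ is increasing and is at most $K$ at $\theta$. Then \eqref{eq:tail} follows from \eqref{eq:ratio} with $s=\theta$ and from $Q(\theta)\leq e^{-\theta^2/2}/2$. For \eqref{eq:norm}, we integrate over $[\theta,\theta+1/K]$.

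We also use the following standard facts on Gaussian space \cite{od}, where $U_\rho h(z)=\E h(\rho z+\sqrt{1-\rho^2}\xi)$.
\begin{itemize}
\item Hypercontractivity: $\|U_\rho h\|\leq\|h\|_{L^{1+\rho^2}}$ for $0\leq\rho\leq1$.
\item Poincar\'e's inequality: $\mathrm{Var}\,h(\xi)\leq\E h'(\xi)^2$.
\item A polynomial $q$ of degree $n$ satisfies $\|q\|\leq3^n\E|q|$ and $\E\|\nabla q\|^2\leq n\|q\|^2$.
\end{itemize}

\begin{definition}[\cite{kearns}]
A statistical query of tolerance $\lambda$ specifies a function $\psi(\x,y)\in[-1,1]$ and receives an arbitrary number within $\lambda$ of $\E\psi(\x,y)$.
\end{definition}

\section{Convex Nonlinear Model for a Biased Neuron}

Our first goal is to compete with a family of neurons that have a common norm. Let $\bs{v}$ be zero or a unit vector, and let $\Pi=I-\bs{v}\bs{v}^T$. For $\theta\in\R$ and $t\geq0$, define
\begin{align}
z_{\om}(\x)=\bs{v}^T\x-\theta+t\,\om^T\Pi\x.
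\end{align}
The members of the family $(\bs{v},\theta,t)$ are the neurons $\sigma(z_{\om})$ with $\|\om\|=1$ and $\Pi\om=\om$. Each has squared norm $F(\|\bs{v}\|^2+t^2)$, where
\begin{align}
F(\nu)=\E\,\sigma(\sqrt{\nu}\xi-\theta)^2,\qquad F'(\nu)=Q(\theta/\sqrt{\nu}).\label{eq:F}
\end{align}
The derivative follows from Gaussian integration by parts. Since the norms agree, the best member is the one most correlated with $y$. To make its selection convex, we replace $\om$ by a list of moments. Let $k\geq2$ be even.

\begin{definition}
Let $\mathcal{M}$ be the set of linear functionals $\Lambda$ on polynomials in $\om$ of degree at most $2k$ such that $\Lambda[1]=1$ and
\begin{align*}
\Lambda[q^2]&\geq0,&&\deg q\leq k,\\
\Lambda[(1-\|\om\|^2)q^2]&\geq0,&&\deg q\leq k-1.
\end{align*}
\end{definition}

The set $\mathcal{M}$ is given by two linear matrix inequalities, and it contains the evaluation at any point of the unit ball. Its elements satisfy the Cauchy--Schwarz inequality for polynomials of degree at most $k$. They map every monomial into $[-1,1]$.

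We abbreviate $z_{\om}(\x)$ to $z$. Since $\sigma(z)=(z+\sqrt{z^2})/2$, we consider, for a small $\gamma>0$,
\begin{align}
G_\Lambda(\x)=\tfrac12\Big(\Lambda[z]+\sqrt{\Lambda[z^2]+\gamma^2}\Big).\label{eq:G}
\end{align}
Up to its shift, the nonlinear term is the transform of \cite{source} with $Y=\gamma/2$ and $\alpha=\gamma^{-2}$, evaluated at the linear statistic $\Lambda[z^2]$.

This model suffices for a nonnegative bias. A neuron with a large threshold is rarely active, however, and \eqref{eq:G} decays too slowly on the inactive side. There we cap it with higher moments.

\begin{definition}\label{def:model}
Let $c_0>0$ be a small absolute constant. A family is admissible in either of the following cases, and its model $A_\Lambda$ is as given.
\begin{enumerate}
\item[(i)] $\bs{v}=0$ and $\theta\leq0$. We set $A_\Lambda=G_\Lambda$.
\item[(ii)] $\|\bs{v}\|=1$, $\theta\geq0$, $Kt\leq c_0$ and $k\geq8K^2$. We set
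\begin{align*}
A_\Lambda=\min\bigg\{G_\Lambda,\ \min_{j=2,4,\ldots,k}\ \inf_{c\geq\frac{1}{4K}}\frac{\Lambda[(z+c)^j]}{c^{j-1}}\bigg\}.
\end{align*}
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:concave}
The model $A_\Lambda$ is nonnegative and $\E[yA_\Lambda]$ is concave on $\mathcal{M}$. Its maximum is at least $\E[yf]$ for every member $f$.
\begin{proof}
Every branch of the minimum is nonnegative and concave in $\Lambda$. So is $A_\Lambda(\x)$, and the weight $\E[y|\x]$ is nonnegative. When $\Lambda$ is the evaluation at $\om$, every branch is at least $\sigma(z_{\om})$, since $(z+c)^j/c^{j-1}\geq z$ for $z\geq0$.
\end{proof}
\end{proposition}

It remains to bound $\|A_\Lambda\|$ over all of $\mathcal{M}$. Fix $\Lambda$, and let
\begin{align}
\bar{\om}&=\Lambda[\om],&\bs{\delta}&=t\Pi(\om-\bar{\om}),\\
m(\x)&=\Lambda[z],&\mu_j(\x)&=\Lambda[(\bs{\delta}^T\x)^j].
\end{align}
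Thus $z=m+\bs{\delta}^T\x$, and $\mu_j$ depends only on $\Pi\x$. Let $\tau^2=\Lambda[\|\bs{\delta}\|^2]=\E\mu_2$.

\begin{lemma}\label{lem:moments}
For $1\leq j\leq k$, we have $\mu_j^2\leq\mu_{2j}$ and
\begin{align}
\|\mu_{2j}\|\leq9^j(8jt^2)^{j-1}\tau^2.
\end{align}
\begin{proof}
The first claim is Cauchy--Schwarz. For the second, we have $\|\bar{\om}\|\leq1$ and
\begin{align*}
4-\|\Pi(\om-\bar{\om})\|^2={}&2(1-\|\om\|^2)+2(1-\|\bar{\om}\|^2)\\
&+\|\om+\bar{\om}\|^2+(\bs{v}^T(\om-\bar{\om}))^2.
\end{align*}
We multiply by the sum of squares $t^2\|\bs{\delta}\|^{2j-2}$ and apply $\Lambda$. The right side becomes nonnegative, so $\Lambda[\|\bs{\delta}\|^{2j}]\leq4t^2\Lambda[\|\bs{\delta}\|^{2j-2}]$. Hence
\begin{align*}
\E\mu_{2j}=(2j-1)!!\,\Lambda[\|\bs{\delta}\|^{2j}]\leq(2j)^{j-1}(4t^2)^{j-1}\tau^2.
\end{align*}
Finally, $\mu_{2j}$ is a nonnegative polynomial of degree at most $2j$, so $\|\mu_{2j}\|\leq9^j\E\mu_{2j}$.
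\end{proof}
\end{lemma}

The next lemma is the main step. The variance $\tau^2$ raises the model above $\sigma(m)$, but it also forces $\bar{\om}$ to be shorter. The second effect pays for the first.

\begin{lemma}\label{lem:energy}
For every admissible family, every member $f$ and every $\Lambda\in\mathcal{M}$,
\begin{align}
\|A_\Lambda\|\leq\|f\|+\gamma/2.
\end{align}
\begin{proof}
Smoothing raises the model by at most $\gamma/2$, so we take $\gamma=0$. The centered Gaussian $m+\theta$ has variance $\nu_0=\|\bs{v}\|^2+t^2\|\Pi\bar{\om}\|^2$. Therefore $\E\sigma(m)^2=F(\nu_0)$, and
\begin{align*}
\nu_0+\tau^2=\|\bs{v}\|^2+t^2\Lambda[\|\Pi\om\|^2]\leq\|\bs{v}\|^2+t^2.
\end{align*}
As $F$ is increasing, it suffices to prove
\begin{align}
\E A_\Lambda^2-\E\sigma(m)^2\leq F(\nu_0+\tau^2)-F(\nu_0).\label{eq:goal}
\end{align}
From $\Lambda[z^2]=m^2+\mu_2$, we get $G_\Lambda(G_\Lambda-m)=\mu_2/4$. If $m\geq0$, then $G_\Lambda^2-m^2\leq2G_\Lambda(G_\Lambda-m)$. If $m<0$, then $G_\Lambda^2\leq G_\Lambda(G_\Lambda-m)$. In both cases,
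\begin{align}
A_\Lambda^2\leq G_\Lambda^2\leq\sigma(m)^2+\mu_2/2.\label{eq:point}
\end{align}
In case (i), $F'\geq1/2$ by \eqref{eq:F}, so \eqref{eq:point} gives \eqref{eq:goal}.

In case (ii), let $p=Q(\theta)$. Since $\nu_0\geq1$, the right side of \eqref{eq:goal} is at least $p\tau^2$. Put $s=1/(4K)$ and $n=k/2$. We split the feature space into
\begin{align*}
S_0&=\{-m<s\},\\
S_i&=\{is\leq-m<(i+1)s\},\qquad1\leq i<n,\\
S_n&=\{ns\leq-m\}.
\end{align*}
Let $Z=\exp(Kt|\bar{\om}^T\Pi\x|)$. Then
\begin{align}
\Pr(S_i\,|\,\Pi\x)\leq p\,e^{(i+1)/4}Z,\qquad0\leq i\leq n.\label{eq:shell}
\end{align}
For $i<n$, this follows from \eqref{eq:ratio}, as $\bs{v}^T\x$ is independent of $\Pi\x$. For $i=n$, the right side is at least one, by \eqref{eq:tail} and $n\geq4K^2$. We take $c_0$ small enough that $\|Z-1\|\leq1/60$.

By \eqref{eq:point}, \eqref{eq:shell} and Lemma~\ref{lem:moments}, the contribution of $S_0$ to the left side of \eqref{eq:goal} is at most
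\begin{align*}
\tfrac12pe^{1/4}\E[\mu_2Z]\leq\tfrac12pe^{1/4}\tau^2\big(1+9\|Z-1\|\big)\leq\tfrac34p\tau^2.
\end{align*}
On $S_i$ with $i\geq1$, we use the branch $j=2i$, $c=-m$. It gives
\begin{align*}
A_\Lambda^2\leq\mu_j^2/|m|^{2j-2}\leq(4K/i)^{2j-2}\mu_{2j}.
\end{align*}
By \eqref{eq:shell}, Cauchy--Schwarz and Lemma~\ref{lem:moments},
\begin{align*}
\E[\ind_{S_i}A_\Lambda^2]&\leq2p\tau^2e^{(i+1)/4}\,81^i\,(256K^2t^2/i)^{2i-1}\\
&\leq p\tau^2(Cc_0^2)^{2i-1}.
\end{align*}
For small $c_0$, these terms sum to at most $p\tau^2/4$, which proves \eqref{eq:goal}.
\end{proof}
\end{lemma}

\begin{corollary}\label{cor:local}
Let $\Lambda$ maximize $\E[yA_\Lambda]$ to within $\gamma$ for an admissible family. For every member $f$ and every $a\geq0$,
\begin{align}
L(aA_\Lambda)\leq L(af)+a\gamma\big(\|af\|+a\gamma/4+2\big).
\end{align}
\begin{proof}
The difference of the losses is $a^2(\|A_\Lambda\|^2-\|f\|^2)-2a\E[y(A_\Lambda-f)]$. We apply Lemma~\ref{lem:energy} and Proposition~\ref{prop:concave}.
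\end{proof}
\end{corollary}

\section{Coarse Search for the Direction}

Case (ii) needs a vector $\bs{v}$ within a small multiple of $1/K$ of the direction of the neuron. We show that polynomial regression either beats the neuron or supplies such a vector. The required accuracy does not depend on $\epsilon$, so a majorant with constant relative error is enough.

\begin{lemma}\label{lem:poly}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every $\theta\geq0$, some polynomial $P$ of degree at most $C_\eta K^2$ satisfies
\begin{align}
P\geq\sigma_\theta\ \text{ on }\R,\qquad\|P\|^2\leq(1+\eta^2)\|\sigma_\theta\|^2.
\end{align}
\begin{proof}
We first build a smooth majorant. Let $g(s)=\sigma(s)e^{-s/2}$, $w(s)=1/(1+s^2)$ and $h=g+\kappa w$, where $\kappa\in(0,1)$. Then $h$ is Lipschitz with $|h'|\leq Cw$ almost everywhere. Fix a Schwartz probability density $J$ whose Fourier transform is supported in $[-1,1]$. For $\Omega\geq1$, set
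\begin{align*}
W(s)=\int J(r)\,h(s-r/\Omega)\,dr.
\end{align*}
Since $w(s-r)\leq2(1+r^2)w(s)$, we have $|W-h|\leq Cw/\Omega$. We choose $\Omega$, depending only on $\kappa$, so that
\begin{align*}
g\leq W\leq g+2\kappa w\leq3.
\end{align*}
The Fourier transform of $W$ is supported in $[-\Omega,\Omega]$. Bernstein's inequality therefore gives $|W^{(i)}|\leq3\Omega^i$ for all $i$.

Define $H(z)=K^{-1}e^{s/2}W(s)$ with $s=K(z-\theta)$, so that $H\geq\sigma_\theta$. Since $e^{s}\phi(z)\leq\sqrt{e}\,\phi(\theta)$, \eqref{eq:norm} gives
\begin{align}
\|H-\sigma_\theta\|^2\leq C\kappa^2\phi(\theta)/K^3\leq C\kappa^2\|\sigma_\theta\|^2.\label{eq:H}
\end{align}
With $D=K(\Omega+1)$, we also have $|H^{(i)}(z)|\leq3D^ie^{K|z|/2}$.

Let $n$ be even, and let $S$ be the Taylor polynomial of $H$ at zero of degree $n-1$. We set
\begin{align*}
R(z)=3(eDz)^n/n!,\qquad P=S+R.
\end{align*}
If $|z|\leq n/K$, Taylor's theorem gives $|H-S|\leq R$. If $|z|>n/K$, then $D|z|>n$, so the terms $(D|z|)^i/i!$ increase up to $i=n$. In that case,
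\begin{align*}
|S|+\sigma_\theta\leq(3n+1)(D|z|)^n/n!\leq R.
\end{align*}
In both cases, $0\leq P-\sigma_\theta\leq H-\sigma_\theta+2R$.

Finally, $\|R\|\leq3(\sqrt2e^2D/\sqrt n)^n$. By \eqref{eq:norm}, this is at most $\kappa\|\sigma_\theta\|$ once $n/K^2$ exceeds a constant depending on $\kappa$. With \eqref{eq:H}, we get $\|P-\sigma_\theta\|\leq C\kappa\|\sigma_\theta\|$. Taking $C\kappa\leq\eta^2/3$ concludes the proof.
\end{proof}
\end{lemma}

From now on, $B\geq0$ is a bound on the threshold and $\eta=\min(c_0,1)/120$. We let $k$ be the smallest even integer with
\begin{align}
k\geq\max(C_\eta,32)(1+B)^2.\label{eq:k}
\end{align}
Let $q$ be the orthogonal projection of $\E[y|\x]$ onto the polynomials of degree at most $k$. By estimating its Hermite coefficients, we obtain such a polynomial $\hat q$ with $\|\hat q-q\|\leq\eta\epsilon/2$.

Let $V$ be spanned by the eigenvectors of $\E[\nabla\hat q\nabla\hat q^T]$ with eigenvalues above $\eta^2\|\hat q\|^2$. The trace of this matrix is at most $k\|\hat q\|^2$, so $\dim V\leq k/\eta^2$. Let $\mathcal{V}$ be a net of the unit sphere of $V$, with radius $\eta/(1+B)$ and size $k^{O(k)}$.

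\begin{lemma}\label{lem:coarse}
Let $f=a\sigma_\theta(\bs{u}^T\x)$ with $a>0$, $\|\bs{u}\|=1$, $0\leq\theta\leq B$ and $\|f\|\geq\epsilon/2$. Either $L(\hat q)\leq L(f)+\epsilon$, or some $\bs{v}\in\mathcal{V}$ has $\|\bs{u}-\bs{v}\|\leq30\eta/K$.
\begin{proof}
Every polynomial $h$ of degree at most $k$ satisfies $L(h)=L(q)+\|h-q\|^2$. If $L(q)\leq L(f)$, the first alternative follows with $h=\hat q$.

Otherwise, take $h=aP(\bs{u}^T\x)$ from Lemma~\ref{lem:poly}. By Proposition~\ref{prop:major}, $\|h-f\|\leq\eta\|f\|$ and
\begin{align*}
\|h-q\|^2\leq L(h)-L(f)\leq\eta^2\|f\|^2.
\end{align*}
Hence $\|\hat q-f\|\leq3\eta\|f\|$, and in particular $\|\hat q\|\leq2\|f\|$.

Let $\rho$ be the length of the projection of $\bs{u}$ onto $V$. If $\rho=1$, we are done. Otherwise, let $\bs{r}$ be the unit vector along the component of $\bs{u}$ orthogonal to $V$. Let $E_{\bs{r}}$ average out the coordinate $\bs{r}^T\x$. Poincar\'e's inequality gives
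\begin{align*}
\|\hat q-E_{\bs{r}}\hat q\|\leq\|\bs{r}^T\nabla\hat q\|\leq\eta\|\hat q\|\leq2\eta\|f\|.
\end{align*}
As $I-E_{\bs{r}}$ is an orthogonal projection, $\|f-E_{\bs{r}}f\|\leq5\eta\|f\|$. Thus $\|E_{\bs{r}}f\|^2\geq(1-25\eta^2)\|f\|^2$.

On the other hand, $\|E_{\bs{r}}f\|=a\|U_\rho\sigma_\theta\|$, and the support of $\sigma_\theta$ has probability $Q(\theta)$. Hypercontractivity, H\"older's inequality and \eqref{eq:tail} give
\begin{align*}
\frac{\|E_{\bs{r}}f\|^2}{\|f\|^2}\leq Q(\theta)^{\frac{1-\rho^2}{1+\rho^2}}\leq e^{-K^2(1-\rho^2)/8}.
\end{align*}
Therefore $1-\rho^2\leq400\eta^2/K^2$. The normalized projection of $\bs{u}$ onto $V$ is then within $\sqrt{2(1-\rho)}\leq29\eta/K$ of $\bs{u}$. The net adds at most $\eta/K$.
\end{proof}
\end{lemma}

\section{Quasi-Polynomial Algorithm for Square Loss}

By \eqref{eq:norm}, there is $a_{\max}=e^{O(k)}\geq1$ such that $2/\|\sigma_\theta\|\leq a_{\max}$ for all $\theta\in[0,B]$. Let $\gamma=\epsilon/a_{\max}$. The algorithm is as follows.
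\begin{enumerate}
\item Compute $\hat q$ and $\mathcal{V}$. Keep $0$ and $\hat q$ as candidates.
\item List the tuples $(\bs{v},\theta,t,a)$, with $\theta$, $t$ and $a\in[0,a_{\max}]$ multiples of $\gamma$, that satisfy one of
\begin{align*}
&\bs{v}=0,&&-3\leq\theta\leq0,&&0\leq t\leq3;\\
&\bs{v}\in\mathcal{V},&&0\leq\theta\leq2B,&&0\leq t\leq c_0/(1+\theta).
\end{align*}
\item For each tuple, maximize $\E[yA_\Lambda]$ over $\mathcal{M}$ to within $\gamma$. Keep $aA_\Lambda$ as a candidate.
\item Estimate the loss of each candidate to within $\epsilon$, and return the best.
\end{enumerate}
All listed families are admissible by \eqref{eq:k}. We measure time in arithmetic operations.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:y} hold, and let $k=O((1+B)^2)$ be as in \eqref{eq:k}. With time and sample size $(dk)^{O(k)}\epsilon^{-O(1)}$, one can find a predictor $\hat f$ such that, with probability at least $0.9$,
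\begin{align}
L(\hat f)\leq\inf_{b\geq-B\|\bs{w}\|}L\big(\sigma(\bs{w}^T\x+b)\big)+\epsilon.
\end{align}
The samples can be replaced by statistical queries, whose number and inverse tolerance obey the same bound.
\begin{proof}
It suffices to reach an excess of $O(\epsilon)$ and rescale $\epsilon$. Fix $f=\sigma(\bs{w}^T\x+b)$ with $b\geq-B\|\bs{w}\|$. If $\|f\|>2$, then $L(f)>1\geq L(0)$. If $\|f\|<\epsilon/2$, then $L(0)\leq L(f)+\epsilon$. Hence we assume $\epsilon/2\leq\|f\|\leq2$.

If $b\geq0$, then $\|f\|^2\geq(\|\bs{w}\|^2+b^2)/2$, so $\|\bs{w}\|$ and $b$ are at most $3$. In this case, $f$ is a member of the family $(0,-b,\|\bs{w}\|)$.

If $b<0$, write $f=a\sigma_\theta(\bs{u}^T\x)$ with $\|\bs{u}\|=1$. Then $\theta\leq B$ and $a\leq a_{\max}$. By Lemma~\ref{lem:coarse}, either $\hat q$ is good enough, or some $\bs{v}\in\mathcal{V}$ is within $30\eta/K$ of $\bs{u}$. In the latter case, write $\bs{u}=\bs{v}\cos\alpha+\om\sin\alpha$, where $\om$ is a unit vector orthogonal to $\bs{v}$. We have $\cos\alpha\geq1/2$ and $0\leq\sin\alpha\leq30\eta/K$. Thus $f$ is $a\cos\alpha$ times a member of the family $(\bs{v},\theta/\cos\alpha,\tan\alpha)$, where $\theta/\cos\alpha\leq2B$ and
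\begin{align*}
(1+\theta/\cos\alpha)\tan\alpha\leq120\eta\leq c_0.
\end{align*}

For either sign of $b$, rounding the three scalar parameters toward zero gives a listed tuple. It moves $f$ by $O(a_{\max}\gamma)=O(\epsilon)$ in norm, and so changes its loss by $O(\epsilon)$. By Corollary~\ref{cor:local}, the candidate of this tuple has loss at most $L(f)+O(\epsilon)$. The final selection adds at most $2\epsilon$.

We turn to the cost, and let $T$ denote any bound of the form $(dk)^{O(k)}\epsilon^{-O(1)}$. The number of tuples is at most $T$, as are the dimension and diameter of $\mathcal{M}$ in monomial coordinates. A supergradient of $A_\Lambda(\x)$ is given by the nonconstant coefficients, in $\om$, of
\begin{align*}
\frac z2+\frac{z^2}{4\sqrt{\Lambda[z^2]+\gamma^2}}\qquad\text{or}\qquad\frac{(z+c)^j}{c^{j-1}},
\end{align*}
according to the active branch. Uniformly in $c\geq1/(4K)$, its norm is at most $\gamma^{-1}(dk(1+\|\x\|))^{O(k)}$. Its product with $y$ therefore has second moment at most $T$.

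It follows that projected supergradient ascent reaches accuracy $\gamma$ in $T$ steps, when each coordinate of the expected supergradient is estimated to within $1/T$. A projection onto $\mathcal{M}$ is a bounded semidefinite program, for which the moments of the uniform distribution on the ball are strictly feasible. Finding the active branch is a univariate rational minimization of degree at most $k$. Both take time polynomial in their size and in the logarithm of the precision.

The data thus enter only through $T$ expectations, each needed to within $1/T$. These are the Hermite coefficients, the supergradients and the losses. Each integrand has second moment at most $T$. For the losses, this uses $\E y^4\leq1$, $0\leq A_\Lambda\leq G_\Lambda$ and $\|\hat q^2\|\leq9^k\|\hat q\|^2$. Fresh samples, Chebyshev's inequality and a union bound give the first claim. For the second, clipping an integrand at a level $M$ changes its mean by at most $T/M$, and the clipped integrand divided by $M$ is a statistical query.
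\end{proof}
\end{theorem}

A neuron with a very large threshold is almost never active, so the restriction on the bias can be removed.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass:y}, the loss $\opt+\epsilon$ is achievable in time $(d\log(1/\epsilon))^{O(\log(1/\epsilon))}$. This is $d^{O(\log(1/\epsilon))}$ whenever $d\geq\log(1/\epsilon)$.
\begin{proof}
Take $B=2\sqrt{\ln(1/\epsilon)}$. A neuron $f$ with $b<-B\|\bs{w}\|$ satisfies
\begin{align*}
L(0)-L(f)\leq\E[y^2\ind_{\{f>0\}}]\leq\sqrt{Q(B)}\leq\epsilon.
\end{align*}
The zero neuron is covered by Theorem~\ref{thm:upper}, so the excess is at most $2\epsilon$. We rescale $\epsilon$.
\end{proof}
\end{corollary}

\section{Matching Lower Bound for Statistical Queries}

We now hide a rare region where $y=1$ inside a background of positive targets. The background must be heavy enough to cancel the low moments of that region. It must also be light enough that a constant predictor gains less than the neuron does.

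\begin{lemma}\label{lem:hide}
Let $\theta$ be sufficiently large, $\beta=e^{-\theta^2/3}$ and $n=\lceil\theta^2/50\rceil$. There is a function $g:\R\to[0,1]$, equal to one on $[\theta,\infty)$, such that $\E[(g(\xi)-\beta)P(\xi)]=0$ for every polynomial $P$ of degree less than $n$.
\begin{proof}
Let $I=[-\theta/2,\theta/2]$, and let $P_i$ be the Legendre polynomials. They satisfy $|P_i|\leq1$ on $[-1,1]$ and $|P_i(s)|\leq(2s)^i$ for $s\geq1$. The functions $\ell_i(z)=\sqrt{(2i+1)/\theta}\,P_i(2z/\theta)$ are orthonormal on $I$. Hence
\begin{align*}
r(z)=\sum_{i<n}\ell_i(z)\int_\theta^\infty\ell_i(s)\phi(s)\,ds
\end{align*}
satisfies $\int_IrP=\int_\theta^\infty P\phi$ whenever $\deg P<n$. The function
\begin{align*}
g=\beta+(1-\beta)\big(\ind_{[\theta,\infty)}-\ind_I\,r/\phi\big)
\end{align*}
therefore has the required moments. For its range, we note that
\begin{align*}
\int_\theta^\infty\Big(\frac{4s}{\theta}\Big)^n\phi(s)\,ds&\leq4^n\phi(\theta)\int_0^\infty e^{(n/\theta-\theta)s}\,ds\\
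&\leq2\cdot4^n\phi(\theta)/\theta.
\end{align*}
Thus $|r/\phi|\leq2n^2\theta^{-2}4^ne^{-3\theta^2/8}$ on $I$. Since $(\ln4)/50<3/8-1/3$, this is at most $\beta$ for large $\theta$. Hence $0\leq g\leq2\beta\leq1$ on $I$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\epsilon$ be smaller than an absolute constant, $d\geq\ln^2(1/\epsilon)$ and $N=d^{\ln(1/\epsilon)/500}$. Consider a possibly randomized algorithm that makes at most $N$ statistical queries of tolerance at least $1/N$ and returns an arbitrary predictor $h$. There are a distribution with Gaussian features and $y\in\{0,1\}$, and valid query answers, for which $L(h)>\opt+\epsilon$ with probability at least $0.9$.
\begin{proof}
Define $\theta$ by $\epsilon=e^{-3\theta^2/5}$, and take $\beta$, $n$ and $g$ from Lemma~\ref{lem:hide}. Then $d\geq(2n)^2$ and $N\leq d^{n/16}$. For a uniformly random unit vector $\bs{u}$, let
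\begin{align*}
\Pr(y=1|\x)=g(\bs{u}^T\x),\qquad D_{\bs{u}}(\x)=g(\bs{u}^T\x)-\beta.
\end{align*}
We have $y=1$ wherever $\sigma_\theta(\bs{u}^T\x)$ is positive. Hence, for large $\theta$,
\begin{align}
L(0)-\opt&\geq\int_0^\infty(2s-s^2)\phi(\theta+s)\,ds\nonumber\\
&\geq\phi(\theta)\big(e^{-2}\theta^{-2}-2\theta^{-3}\big)\geq2\epsilon.\label{eq:gain}
\end{align}

The function $D_{\bs{u}}$ has norm at most one and no Hermite component of degree below $n$. Therefore $|\E[D_{\bs{u}}D_{\bs{u}'}]|\leq|\bs{u}^T\bs{u}'|^n$. For an independent copy $\bs{u}'$ of $\bs{u}$, the operator $\E_{\bs{u}}[D_{\bs{u}}\otimes D_{\bs{u}}]$ thus has squared Hilbert--Schmidt norm at most
\begin{align*}
\E(\bs{u}^T\bs{u}')^{2n}\leq(2n/d)^n\leq d^{-n/2}.
\end{align*}
Consequently, every fixed square integrable $\chi(\x)$ satisfies
\begin{align}
\E_{\bs{u}}\big(\E_{\x}[\chi D_{\bs{u}}]\big)^2\leq d^{-n/4}\|\chi\|^2.\label{eq:corr}
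\end{align}

Fix the randomness of the algorithm. Run it with the exact answers of the null distribution, in which $y$ is Bernoulli with mean $\beta$ and independent of $\x$. This fixes the queries and the output $h$ independently of $\bs{u}$. We may assume that $\|h\|$ is finite, since otherwise its loss is infinite.

The null answer to a query $\psi$ differs from the true mean by $\E[\chi D_{\bs{u}}]$, where $\chi=\psi(\cdot,1)-\psi(\cdot,0)$ has norm at most $2$. By \eqref{eq:corr} and Markov's inequality, all null answers are valid except with probability $4N^3d^{-n/4}\leq4d^{-n/16}$. Likewise, $|\E[hD_{\bs{u}}]|\leq\beta\|h\|$ except with probability $d^{-n/4}\beta^{-2}$. Both probabilities tend to zero with $\epsilon$, because $n\geq\theta^2/50$ and $d\geq\ln^2(1/\epsilon)$.

Let the oracle give the null answer whenever it is valid. Outside the two exceptional events, the algorithm returns $h$, and
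\begin{align*}
L(0)-L(h)&=2\beta\,\E h+2\E[hD_{\bs{u}}]-\|h\|^2\\
&\leq4\beta\|h\|-\|h\|^2\leq4\beta^2<\epsilon.
\end{align*}
With \eqref{eq:gain}, this gives $L(h)>\opt+\epsilon$. Averaging over the randomness of the algorithm yields a fixed $\bs{u}$ with the claimed failure probability.
\end{proof}
\end{theorem}

\begin{remark}
For small $\epsilon$ and $d\geq\ln^2(1/\epsilon)$, Corollary~\ref{cor:main} and Theorem~\ref{thm:lower} show that the statistical query complexity is $d^{\Theta(\log(1/\epsilon))}$. The neuron in \eqref{eq:gain} has threshold $\theta$, and the bound is $d^{\Omega(\theta^2)}$. Hence the exponent $O((1+B)^2)$ of Theorem~\ref{thm:upper} also has the optimal order. We do not prove a lower bound outside the statistical query model.
\end{remark}

\begin{remark}
The upper bound cannot be extended, by a statistical query algorithm, to sums of two neurons. Given a hard target $y'\in\{-1,1\}$ from \cite{dkz}, let $y=(1+y')/2$. The constant $1/2$ is a neuron. If $h$ is within $\epsilon$ of the best sum of two neurons for $y$, then $2h-1$ is within $4\epsilon$ of the best neuron for $y'$. By \cite{dkz}, that task has statistical query complexity $d^{(1/\epsilon)^{\Omega(1)}}$ when $\epsilon\geq d^{-c}$ for a small constant $c>0$.
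\end{remark}

\begin{thebibliography}{99}

\bibitem{ahw} P. Auer, M. Herbster and M. K. Warmuth, ``Exponentially many local minima for single neurons,'' in \emph{NIPS}, 1995.

\bibitem{gkkt} S. Goel, V. Kanade, A. Klivans and J. Thaler, ``Reliably learning the ReLU in polynomial time,'' in \emph{COLT}, 2017.

\bibitem{gkk} S. Goel, S. Karmalkar and A. Klivans, ``Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals,'' in \emph{NeurIPS}, 2019.

\bibitem{dgkks} I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans and M. Soltanolkotabi, ``Approximation schemes for ReLU regression,'' in \emph{COLT}, 2020.

\bibitem{atv} P. Awasthi, A. Tang and A. Vijayaraghavan, ``Agnostic learning of general ReLU activation using gradient descent,'' in \emph{ICLR}, 2023.

\bibitem{gv} A. Guo and A. Vijayaraghavan, ``Agnostic learning of arbitrary ReLU activation under Gaussian marginals,'' arXiv:2411.14349.

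\bibitem{ptas} ``A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs,'' arXiv:2612.46328.

\bibitem{dkktz21} I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis, ``Agnostic proper learning of halfspaces under Gaussian marginals,'' in \emph{COLT}, 2021.

\bibitem{dkz} I. Diakonikolas, D. M. Kane and N. Zarifis, ``Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals,'' in \emph{NeurIPS}, 2020.

\bibitem{ggk} S. Goel, A. Gollakota and A. Klivans, ``Statistical-query lower bounds via functional gradients,'' in \emph{NeurIPS}, 2020.

\bibitem{dkpz} I. Diakonikolas, D. M. Kane, T. Pittas and N. Zarifis, ``The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model,'' in \emph{COLT}, 2021.

\bibitem{dkr} I. Diakonikolas, D. M. Kane and L. Ren, ``Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals,'' in \emph{ICML}, 2023.

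\bibitem{source} K. Gokcesu and H. Gokcesu, ``A note on nonlinear regression under L2 loss,'' arXiv preprint, March 2023.

\bibitem{scarf} H. Scarf, ``A min-max solution of an inventory problem,'' in \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958.

\bibitem{bp} D. Bertsimas and I. Popescu, ``On the relation between option and stock prices: A convex optimization approach,'' \emph{Operations Research}, vol. 50, 2002.

\bibitem{phasecut} I. Waldspurger, A. d'Aspremont and S. Mallat, ``Phase recovery, MaxCut and complex semidefinite programming,'' \emph{Mathematical Programming}, vol. 149, 2015.

\bibitem{lasserre} J. B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM Journal on Optimization}, vol. 11, 2001.

\bibitem{kt} V. Kanade and J. Thaler, ``Distribution-independent reliable learning,'' in \emph{COLT}, 2014.

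\bibitem{vaaler} J. D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bulletin of the American Mathematical Society}, vol. 12, 1985.

\bibitem{dks} I. Diakonikolas, D. M. Kane and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{FOCS}, 2017.

\bibitem{massart} I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis, ``Learning general halfspaces with general Massart noise under the Gaussian distribution,'' in \emph{STOC}, 2022.

\bibitem{drz} I. Diakonikolas, L. Ren and N. Zarifis, ``Reliable learning of halfspaces under Gaussian marginals,'' in \emph{NeurIPS}, 2024.

\bibitem{od} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014, chs. 9 and 11.

\bibitem{kearns} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{Journal of the ACM}, vol. 45, 1998.

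\end{thebibliography}

\end{document}
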